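# Confusing Opposite Consumers: The Co-Typing Kernel under Small Price Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

The co-typing kernel of Seror (2026) is meant for data in which almost every pair of consumers passes a joint GARP test. We ask what it measures in such data. We let the dispersion $\sigma$ of log prices vanish while expenditure stays dispersed and the population $n$ grows, assuming Lipschitz budget shares. The pairwise rejection rate, divided by $\sigma$, converges to a pseudometric on Engel curves. The kernel of the sequential partition rule loses part of this information: if tastes and price shocks are centrally symmetric, it asymptotically treats each consumer and her opposite alike. We prove this whenever $n\sigma$ is bounded. For finitely many types in convex position and continuous prices we prove it when $n\sigma^2\to0$, and at every growth rate of $n$ with two goods or Leontief preferences. It also holds at every growth rate for common prices in convex position and continuously distributed tastes. Take two equally common types with everywhere distinct shares, symmetric continuous price shocks, at least two observations per agent, and $\sigma^{-1}\ll n\ll\sigma^{-2}$. The sequential kernel is then asymptotically constant, while the Houtman–Maks kernel of the same data converges to the identity matrix.

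## 1 Introduction

A test that seldom rejects can still be informative. When relative prices vary little and expenditure varies a lot, budgets rarely cross, and almost any two consumers are jointly rationalisable. Seror (2026) responds by partitioning the whole population into GARP-consistent blocks and recording how often two agents share a block. In his scanner data the average pair is compatible with probability $0.99$ but co-typed with probability $0.37$. He interprets this joint-rationality gap, subject to a mechanical component, as heterogeneity that pairwise tests hide. We ask the converse question. When pairwise tests saturate, which differences between consumers do they still reveal that the kernel hides?

The kernel can hide the direction in which tastes differ. We model saturation by letting the dispersion $\sigma$ of log prices tend to zero. Pairwise conflicts then have probability of order $\sigma$, and their rescaled frequency is an explicit distance between Engel curves. In the regimes described next, the sequential rule used in Seror's applications retains much less. Its kernel depends on a consumer only through the distribution of her block number. That distribution is unchanged by any rigid motion of budget shares that respects the law of prices. In a symmetric population facing symmetric price shocks, a consumer is therefore co-typed with her opposite as often as with a copy of herself.

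The regimes are governed by $n\sigma$, the order of the number of conflicts per agent. When it is bounded, we need only Lipschitz budget shares. The harder case is $n\sigma\to\infty$, where one might expect the accumulating conflicts to sort agents by type. We show that they do not in two designs. The first has continuous prices and finitely many types in convex position. It requires $n\sigma^2\to0$, unless there are two goods or preferences are Leontief. The second has finitely many common price vectors in convex position and continuously distributed tastes, and puts no limit on $n$. In both designs, the early arrivals essentially decide where every later agent will go.

The failure belongs to the rule and not to the data. Suppose that prices are continuous, there are finitely many types with everywhere distinct shares, and $n\sigma\to\infty$. Then two observations per agent suffice for Seror's other rule, which repeatedly removes a largest consistent set, to recover the types. The two rules can thus give opposite answers about the leading axis of heterogeneity, an object that he finds stable across rules in his simulations.

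The paper adds to the work on revealed-preference types and distances (Crawford and Pendakur, 2013; Castillo and Freer, 2018; Liang, 2019; Cherchye et al., 2024; Surana, 2025). The source of low power that we model is classical (Bronars, 1987; Blundell et al., 2003). The closest result is Seror's recovery theorem, which assumes a limiting kernel and a contrast-rank condition on it. We derive the kernel's behaviour from preferences and budgets. For bounded $n\sigma$ we adapt the monotone-path argument for random greedy algorithms (Nguyen and Onak, 2008; Krivelevich et al., 2020). That local procedures cannot break a symmetry between communities is familiar from block models (Kanade et al., 2016). Those arguments do not extend to unbounded degrees. Penrose (2001) and Schreiber et al. (2007) handle unlimited input for a single layer of random packing. Here the number of layers is unbounded, each agent occupies several distant locations, and constraints come from cycles. The main new step, Proposition A.1, deals with these three features.

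## 2 Set-up and Definitions

### 2.1 Budgets and tastes

There are $M\ge2$ goods and $n$ agents, each with $N\ge1$ observations. All limits are along sequences with $n\to\infty$ and $\sigma\to0$, everything else being fixed.

**Assumption 1 (Sampling).**

1. A budget has prices $p=(e^{\sigma x_1},\dots,e^{\sigma x_M})$ and expenditure $e^z$. The shock $x$ has Euclidean norm at most one. It is independent of $z$, which has a density $f\le\kappa$ on a compact interval $J$.
2. Types are i.i.d. with law $\mu$ on a standard Borel space $\Theta$. The $nN$ budgets are i.i.d. and independent of types.
3. Type $\theta$ maximises a locally non-satiated utility and has single-valued demand. Its budget shares are measurable in $\theta$, and Lipschitz in $(\log p,z)$ near $\{0\}\times J$, uniformly in $\theta$.

This specialises the i.i.d. model in Seror (2026, Section 5.3). It is the exact law of one Monte Carlo draw from a panel of i.i.d. budgets if $N=1$, or if observations are sampled without replacement.

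Write $s_\theta(z)$ for the share vector at $p=(1,\dots,1)$. We call $s_\theta$ the *Engel curve* and extend it by constants outside $J$. An observation is a triple $y=(\theta,z,x)$, with prices $p$ and bundle $q$. For two observations put $L(y,y')=\log(p\cdot q')-z$, and write $y\to y'$ if $L(y,y')<0$.

If $S'$ is the share vector chosen at $y'$, then $L(y,y')=z'-z+\log\sum_m S'_me^{\sigma(x_m-x'_m)}$. Hence, uniformly,

$$
|L(y,y')-(z'-z)|\le2\sigma,\qquad L(y,y')=z'-z+\sigma\, s_{\theta'}(z')\cdot(x-x')+O(\sigma^2). \tag{1}
$$

For two distinct sampled observations, $z$ is independent of $p\cdot q'$, so

$$
\Pr\big(|L(y,y')|\le\varepsilon\big)\le2\kappa\varepsilon. \tag{2}
$$

Ties therefore have probability zero. A set of agents satisfies GARP exactly when $\to$ has no cycle on their observations, and we call such a set *consistent*. Agents of a single type are always consistent. By (1), an arrow raises $z$ by less than $2\sigma$. The sorted $z$-values of a cycle thus have no gap of length $2\sigma$ or more.

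### 2.2 Partition rules and kernels

Both rules draw a uniformly random order of the agents. The *sequential rule* puts each agent in turn into the lowest-numbered block that remains consistent, starting from empty blocks $1,2,\dots$. The *Houtman–Maks rule* (after Houtman and Maks, 1985) takes as block $k$ a largest consistent subset of the agents outside blocks $1,\dots,k-1$. It breaks ties lexicographically in the random order.

Let $b_i$ be the block number of agent $i$, and define

$$
\pi(\theta,\theta')=\Pr(b_1=b_2\mid\theta_1=\theta,\theta_2=\theta'),\qquad \phi_k(\theta)=\Pr(b_1=k\mid\theta_1=\theta).
$$

The function $\pi$ is Seror's population-averaged kernel. With finitely many types, his *contrast-rank condition* requires the matrix $\pi$ to be positive definite on vectors that sum to zero. The pairwise benchmark $\rho(\theta,\theta')$ is the probability that two agents of these types form a consistent set. The *joint-rationality gap* is $\rho-\pi$.

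We measure kernels by their operator norm $\|\cdot\|$ on $L^2(\mu)$. With finitely many types, convergence in this norm is entrywise convergence. For measurable $g:\Theta\to[-1,1]$, the composition of block $k$ is described by

$$
Z_k(g)=\frac1n\sum_{i=1}^n g(\theta_i)\mathbf 1\{b_i=k\}.
$$

## 3 The Pairwise Benchmark at Saturation

**Proposition 1 (Pairwise distance).** *Under Assumption 1, uniformly in $\theta,\theta'$,*

$$
\frac{1-\rho(\theta,\theta')}{\sigma}\to d(\theta,\theta'):=\frac{N^2}{2}\int f(z)^2\;\mathbb E\big|(s_\theta(z)-s_{\theta'}(z))\cdot(x-x')\big|\,dz,
$$

*where $x'$ is an independent copy of $x$.*

*Proof.* Take one observation from each agent and write $z'=z+\sigma v$. By (1) they form a cycle when

$$
s_\theta(z)\cdot(x'-x)<v<s_{\theta'}(z)\cdot(x'-x),
$$

up to errors $O(\sigma)$ in the endpoints. Since $x'-x$ is symmetric, the mean length of this interval is half the expectation in the statement. By continuity of translation in $L^1$, the cycle has probability $\sigma d/N^2+o(\sigma)$. There are $N^2$ such pairs. A longer cycle, or two different two-cycles, requires two near-coincidences among the $z$-values and has probability $O(\sigma^2)$. ∎

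The limit $d$ is a pseudometric. If $x$ has a density, $d$ vanishes only when the two Engel curves agree at almost every sampled expenditure. Saturation makes pairwise conflicts rare, but their relative frequencies still separate tastes.

## 4 The Kernel at Saturation

### 4.1 Assumptions and main results

Finitely many points are *in convex position* if none lies in the convex hull of the others. Any two distinct points qualify, as do affinely independent points.

**Assumption 2 (Regime).** One of the following holds.

- **(R1) Bounded crowding.** $n\sigma$ is bounded. The rule is sequential, or $N=1$ and the rule is Houtman–Maks.
- **(R2) Finitely many types.** The rule is sequential, $\Theta$ is finite, and $x$ has a density. For every $z\in J$ the points $s_\theta(z)$ are in convex position. In addition, either $n\sigma^2\to0$, or $M=2$, or all types are Leontief.
- **(R3) Common prices.** The rule is sequential and $x$ takes finitely many values, whose projections on $\{v:\sum_m v_m=0\}$ are in convex position. The $N$ pairs $(z_r,s_\theta(z_r))$ of an agent have a joint density, shares being regarded as points of the hyperplane $\sum_ms_m=1$.

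Regime (R3) describes households that face the same prices within each month. Its price condition holds generically when there are no more months than goods. For $N=1$, Cobb–Douglas exponents with a density meet its taste condition. For $N\ge2$ that condition requires non-homothetic variation.

**Theorem 1 (Factorisation).** *Under Assumptions 1 and 2:*

1. *Block numbers are tight: $\lim_{m\to\infty}\limsup\Pr(b_1>m)=0$.*
2. *Block compositions concentrate: $\sup_g\sum_k\mathbb E\big|Z_k(g)-\int g\phi_k\,d\mu\big|\to0$.*
3. *The kernel factorises: $\big\|\pi-\sum_k\phi_k\otimes\phi_k\big\|\to0$.*

**Theorem 2 (Invariance).** *Consider two assignments of preferences to $\Theta$, with the same $\mu$, budget law and rule, both satisfying Assumptions 1 and 2. Suppose their Engel curves are related by*

$$
\tilde s_\theta(z)=c(z)+A\,s_\theta(z)\quad\text{for all }\theta\text{ and }z,
$$

*where $A$ is orthogonal and $Ax$ has the law of $x$. Then $\sum_k\int|\phi_k-\tilde\phi_k|\,d\mu\to0$, and consequently $\|\pi-\tilde\pi\|\to0$.*

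Both theorems are proved in the Appendix. They are needed together. With two interchangeable types, symmetry alone is compatible with perfect recovery: block 1 could contain all of the first type in half of the draws and all of the second in the others. Theorem 1 excludes such a population-wide coin toss. Informally, block 1 follows one type over a short range of expenditure and the other type over the next, and these local choices are never coordinated.

Items 1 and 3 of Theorem 1 also show that mean co-typing stays bounded away from zero. The results below are therefore not caused by the kernel vanishing.

### 4.2 Opposite consumers

**Definition 1 (Mirror symmetry).** The economy is *mirror-symmetric* if $-x$ has the law of $x$ and there is a $\mu$-preserving involution $\theta\mapsto\theta^*$ such that $s_\theta(z)+s_{\theta^*}(z)$ does not depend on $\theta$.

The condition on tastes holds for *any* two equally common types. It also holds for the five-point and uniform Cobb–Douglas populations that Seror simulates.

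**Corollary 1 (Opposites are confused).** *In a mirror-symmetric economy satisfying Assumptions 1 and 2, the kernel $\pi(\theta,\theta')-\pi(\theta^*,\theta')$ tends to zero in norm. Moreover, $\sum_k\mathbb E|Z_k(g)|\to0$ whenever $g(\theta^*)=-g(\theta)$.*

*Proof.* Give type $\theta$ the preferences of $\theta^*$. This only relabels the population, so $\tilde\phi_k(\theta)=\phi_k(\theta^*)$. Theorem 2 with $A=-I$ gives $\sum_k\int|\phi_k(\theta)-\phi_k(\theta^*)|\,d\mu\to0$. Now apply items 3 and 2 of Theorem 1. ∎

With finitely many types and some $\theta\ne\theta^*$, every limit of $\pi$ has two equal rows and fails the contrast-rank condition.

Averaging more draws does not restore the contrast. Let $G$ be the average of the co-typing indicators over $T$ draws, each distributed as in Assumption 1. For $g$ as in the corollary and any $T$,

$$
\mathbb E\Big[n^{-2}\sum_{i,j}g(\theta_i)g(\theta_j)G_{i,j}\Big]=\sum_k\mathbb E\,Z_k(g)^2\to0.
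$$

### 4.3 What the kernel adds to the pairwise benchmark

**Corollary 2 (The pairwise benchmark determines the kernel).** *Let $x$ be spherically symmetric and not identically zero. Take two homothetic assignments of preferences with the same $\mu$, budget law and rule, both satisfying Assumptions 1 and 2. If they have the same pairwise distance $d$, then $\|\pi-\tilde\pi\|\to0$.*

*Proof.* Here $d(\theta,\theta')$ is a fixed positive multiple of $|s_\theta-s_{\theta'}|$. A distance-preserving map between subsets of Euclidean space extends to a rigid motion, so Theorem 2 applies. ∎

The converse fails. Under (R1), divide four equally likely labels into two pairs and give the pairs two different homothetic preferences. By Corollary 1, every such division gives asymptotically the same constant kernel. The distance $d$ reveals which division was used.

### 4.4 The leading axis

Let $\bar d(\theta)=\int d(\theta,\theta')\,\mu(d\theta')$ and $e=\bar d-\int\bar d\,d\mu$. Thus $e$ measures how atypical a consumer is. Let $H$ be the centring projection on $L^2(\mu)$.

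**Proposition 2 (Atypicality).** *Under Assumption 1 and the sequential rule, suppose $n\sigma\to\lambda\in(0,1]$. For a constant $C$ independent of $\lambda$,*

$$
\limsup\Big\|H\pi H-\frac{\lambda^2}{2}\,e\otimes e\Big\|\le C\lambda^3,\qquad \limsup\Big\|H\pi\mathbf 1+\frac\lambda2\,e\Big\|_{L^2(\mu)}\le C\lambda^2 .
$$

*Proof.* Call two agents neighbours if they have $z$-values within $2\sigma$ of each other. Outside an event of probability $O(\lambda^2)$, a given agent has either no neighbour or one neighbour who has no other. She then enters block 2 if that neighbour precedes her and conflicts with her, and block 1 otherwise. The expected number of her neighbours on the exceptional event is also $O(\lambda^2)$. Proposition 1 gives, uniformly in $\theta$ and up to $O(\lambda^2)+o(1)$,

$$
\phi_1=1-\tfrac\lambda2\bar d,\qquad\phi_2=\tfrac\lambda2\bar d,\qquad\sum_{k\ge3}\phi_k=0 .
$$

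Substitute these into item 3 of Theorem 1. ∎

If $e\ne0$ and $\lambda$ is small, the leading centred eigenfunction and the centred row mean are both nearly proportional to $e$. Seror reports a correlation of $-1.000$ between these two objects in the scanner data. Proposition 2 offers a mechanism for this, although his sample has about four conflicts per household and is outside the range of the expansion.

## 5 Dependence on the Partition Rule

Let $I_\theta$ be the set of agents of type $\theta$.

**Theorem 3 (Recovery by the Houtman–Maks rule).** *Under Assumption 1, let $\Theta$ be finite with weights $\mu_\theta>0$. Suppose the points $s_\theta(z)$ are distinct for each $z\in J$, $x$ has a density, and $n\sigma\to\infty$. There is a sequence $\varepsilon\to0$ such that, with probability tending to one:*

1. *For every consistent set $B$ there are $t_\theta\in[0,1]$ with $\sum_\theta t_\theta\le1+\varepsilon$ and $|B\cap I_\theta|\le n(\mu_\theta t_\theta^N+\varepsilon)$.*
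2. *If $N\ge2$, the first $|\Theta|$ Houtman–Maks blocks coincide with the sets $I_\theta$, in some order, up to $\varepsilon n$ agents.*

The proof is in the Appendix. A consistent block must divide the budgets among the types, and $t_\theta$ is the part given to type $\theta$. An agent fits only if all $N$ of her budgets fall in her own type's part. For $N\ge2$, a block that mixes types is therefore smaller than the largest pure one. The Houtman–Maks rule responds to this loss, and the sequential rule does not.

**Corollary 3 (The two rules disagree).** *Under Assumption 1, take two equally common types with $s_1(z)\ne s_2(z)$ on $J$. Let $x$ have a symmetric density, $N\ge2$ and $n\sigma\to\infty$. Suppose that $n\sigma^2\to0$, or $M=2$, or both types are Leontief. Then*

$$
\pi^{\mathrm{HM}}\to\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad \pi^{\mathrm{seq}}-h\begin{pmatrix}1&1\\1&1\end{pmatrix}\to0,
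$$

*where $h=h_{n,\sigma}$ satisfies $0<\liminf h\le\limsup h\le2^{-N}$.*

*Proof.* The first limit is item 2 of Theorem 3. The second is Corollary 1 in regime (R2), with $h$ the mean entry, and tightness gives $\liminf h>0$.

Let $g$ equal $1$ on one type and $-1$ on the other. By item 1 of Theorem 3, the less numerous type in any block contributes at most $n(2^{-N-1}+o(1))$ agents. Hence, with probability tending to one, $Z_k(1)\le2^{-N}+|Z_k(g)|+o(1)$ for all $k$. Finally, $h\le\mathbb E\max_kZ_k(1)+o(1)$, and $\sum_k\mathbb E|Z_k(g)|\to0$. ∎

For two consumers with identical preferences, the joint-rationality gap thus tends to zero under one rule and is asymptotically at least $1-2^{-N}$ under the other.

**Scope of the results.** Our statements are asymptotic, hold $N$ fixed, and give no rates. They do not contradict Seror's recovery theorem, which is conditional on the contrast-rank condition. They also do not cover his simulated budgets, where expenditure is constant. Without symmetry, types can differ in atypicality, and the kernel can then separate them. We describe the kernel up to $o(1)$, and do not exclude that the vanishing remainder could be exploited with sufficiently many draws. For general preferences in (R2) with $M\ge3$, we have not removed the condition $n\sigma^2\to0$.

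## 6 Conclusion

When small price variation saturates pairwise tests, the few remaining conflicts still trace the differences between Engel curves. In the regimes studied here, sequential partitioning turns those conflicts into a kernel that, in symmetric economies, cannot tell a consumer from her opposite. The resulting gap can be large even for identical consumers, and in the two-type setting of Corollary 3 the Houtman–Maks rule recovers exactly the distinction that is lost. Applications would benefit from reporting the rescaled matrix $1-\rho$ beside the kernel, and from comparing partition rules at $N\ge2$.

## Appendix: Proofs

### A.1 Preliminaries

We use four standard facts.

- **Efron–Stein** (Steele, 1986). Let $F$ be a function of independent variables, and let $F^{(m)}$ result from resampling the $m$th. Then $\operatorname{Var}F\le\frac12\sum_m\mathbb E(F-F^{(m)})^2$.
- **Disjoint occurrence** (Reimer, 2000). For finitely many independent finite-valued coordinates, the probability that events $E_1,\dots,E_r$ are forced by pairwise disjoint sets of coordinates is at most $\prod_i\Pr(E_i)$.
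- **Two goods** (Rose, 1958; Banerjee and Murphy, 2006). If $M=2$, data that violate GARP contain two observations that violate it.
- **Small deformations.** Let $X$ have a density on a Euclidean space. If $\Psi-\mathrm{id}$ tends to zero in both supremum norm and Lipschitz constant, then the law of $\Psi(X)$ tends to that of $X$ in total variation. This follows by change of variables for continuous compactly supported densities, and by $L^1$ approximation in general.

Agents are i.i.d., so we number them $a_1,\dots,a_n$ in the order drawn by the rule. The focal agents in the definitions of $\phi_k$ and $\pi$ then have uniformly random indices, and

$$
\int g\phi_k\,d\mu=\mathbb EZ_k(g),\qquad \iint g(\theta)g'(\theta')\,\pi\,d\mu\,d\mu=\sum_k\mathbb E[Z_k(g)Z_k(g')]+O(1/n). \tag{A.1}
$$

For the sequential rule, let $\mathcal F_t$ be generated by the first $t$ agents. Let $b_t(a)$ be the block that a further agent $a$ would enter after them. Blocks only grow, so $b_t(a)$ is nondecreasing in $t$.

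A block that rejects $a$ forms a cycle with her. It therefore contains a $z$-value within $2\sigma$ of one of hers. For an independently sampled $a$, this gives

$$
\mathbb E\,b_t(a)\le1+4\kappa N^2t\sigma. \tag{A.2}
$$

### A.2 Bounded crowding

Cut the $z$-axis into bins of length $2\sigma$. An *island* is a maximal run of consecutive bins that contain observations. No arrow crosses an empty bin upwards, so every cycle lies in one island.

Call two agents *adjacent* if they have observations in a common island. For the sequential rule, let $R_m$ consist of $m$ and all agents reached from $m$ by a path of adjacent agents with increasing indices. For the Houtman–Maks rule with $N=1$, let $R_m$ be the set of agents in $m$'s island.

**Lemma A.1 (Bounded influence).** *In either case, deleting any set $D$ of agents changes no block number outside $\bigcup_{m\in D}R_m$. If $n\sigma\le\Lambda$ and $\sigma$ is small, then $\mathbb E|R_m|^2\le C(\Lambda)$.*

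*Proof.* Under the sequential rule, an agent's block is determined by her observations and by the observations and blocks of the earlier agents adjacent to her. The first claim follows by induction on the index. Under the Houtman–Maks rule with $N=1$, consistency, cardinality and lexicographic tie-breaking all separate across islands. The rule therefore runs on each island separately.

For the moment bound, take the bins of the $nN$ observations as independent coordinates. A given bin is occupied with probability at most $1-(1-2\kappa\sigma)^{nN}\le\varrho$, where $\varrho=\varrho(\Lambda)<1$. Different bins are occupied by different observations. By disjoint occurrence, $l$ given bins are all occupied with probability at most $\varrho^l$. Conditioning on the bins of two or three given observations and summing over their positions yields

$$
\Pr(j\text{ given observations lie in one island})\le(C\sigma)^{j-1},\qquad j=2,3. \tag{A.3}
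$$

This proves the bound in the Houtman–Maks case.

In the sequential case, call the earliest member of $R_m$ with an observation in an island the *founder* of that island. Each $i\in R_m\setminus\{m\}$ has an observation in an island with an earlier founder. Make one such island the parent of $i$, and make each founder the parent of its island. This gives a tree rooted at $m$, along which agents' indices increase.

For $(i,i')\in R_m^2$, take the union of the paths from $m$ to $i$ and to $i'$. It consists of a trunk and two branches, any of which may be empty. Let $l$ be the number of its agents other than $m$. Its pattern, including $(i,i')$, is specified by:

- those $l$ agents, in at most $n^l/l!$ ways;
- their allocation to the trunk and branches, in at most $3^l$ ways;
- whether the fork is at an agent or an island, in at most two ways;
- an observation realising each of its at most $2l$ edges, in at most $N^{2l}$ ways.

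A pattern names a group of two or three observations for each of its islands, and the group sizes minus one sum to $l$. That a group lies in one island is forced by the bins of the observations in that island. The islands are distinct, so disjoint occurrence and (A.3) bound the probability of the pattern by $(C\sigma)^l$. Therefore

$$
\mathbb E|R_m|^2\le2\sum_{l\ge0}\frac{(3N^2C\Lambda)^l}{l!}<\infty. \qquad ∎
$$

Suppose agent $m$ is resampled, and let $R'_m$ be her set in the new population. Compare both populations with the one from which $m$ is deleted. This shows that block numbers change only in $R_m\cup R'_m$.

**Proof of Theorem 1 under (R1).** Tightness follows from (A.2) for the sequential rule, and from $b_m\le|R_m|$ for the other rule. Resampling agent $m$ changes $Z_k(g)$ by at most $2(|R_m|+|R'_m|)/n$. Efron–Stein gives $\operatorname{Var}Z_k(g)\le C/n$, uniformly in $g$ and $k$. Together with tightness, this proves item 2.

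In any regime, item 2 implies item 3. By (A.1), the integral of $\pi-\sum_k\phi_k\otimes\phi_k$ against $g\otimes g'$ is at most $\sum_k\mathbb E|Z_k(g)-\mathbb EZ_k(g)|+O(1/n)$ in absolute value. This kernel is bounded by one. Truncating a unit vector of $L^2(\mu)$ at height $K$ changes it by at most $1/K$ in $L^1(\mu)$. Uniform convergence over bounded $g,g'$ therefore gives convergence in operator norm. ∎

**Proof of Theorem 2 under (R1).** The function $c$ is Lipschitz and $|c|\le2$. Map each observation $y=(\theta,z,x)$ of the first economy to the observation

$$
\tilde y=\big(\theta,\;z+\sigma\,c(z)\cdot Ax,\;Ax\big)
$$

of the second. Conditionally on $x$, this is a small deformation of $z$. We can therefore couple the populations agent by agent, with equal types, so that each agent of the second is the image of her counterpart with probability $1-o(1)$.

Consider observations $y,y'$ of successfully coupled agents. If $|z-z'|>6\sigma$, both $L(y,y')$ and $L(\tilde y,\tilde y')$ have the sign of $z'-z$. Otherwise (1) gives, with $c=c(z')$ and $s'=s_{\theta'}(z')$,

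$$
L(\tilde y,\tilde y')=z'-z+\sigma c\cdot A(x'-x)+\sigma(c+As')\cdot A(x-x')+O(\sigma^2)=L(y,y')+O(\sigma^2).
$$

Let $D$ contain every agent whose coupling fails, and every agent with an observation in a pair of distinct observations satisfying $|L|\le C\sigma^2$, for a large constant $C$. By (2), $\Pr(m\in D)=o(1)+O(n\sigma^2)=o(1)$.

After deleting $D$, the two populations have the same arrows and hence the same block numbers. In either population, Lemma A.1 and Cauchy–Schwarz bound the expected number of agents affected by the deletion by

$$
\sum_m\mathbb E\big[\mathbf 1\{m\in D\}|R_m|\big]=o(n).
$$

A random agent therefore has the same type and block number in both economies with probability $1-o(1)$. This proves the claim about $\phi$. The claim about $\pi$ follows from Theorem 1. ∎

### A.3 Unbounded crowding

In this subsection, (R2) or (R3) holds and $n\sigma\to\infty$. Write $a^1,\dots,a^N$ for the observations of an agent $a$. The first lemma shows that one observation in a block can guarantee a place to another.

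**Lemma A.2 (Covering).** *For each $\delta>0$ there is $C_\delta\ge1$ such that, for small $\sigma$, there is a measurable relation "covers" between observations with the following properties.*

1. *With probability $1-o(1)$, an independently sampled agent $a$ is **regular**. This means that every consistent subset of $\{a_1,\dots,a_n\}$ containing a cover of each $a^r$ remains consistent when $a$ is added.*
2. *The observations can be partitioned into at most $C_\delta/\sigma$ cells, on each of which $z$ varies by at most $\sigma$. There is a pair $(a,a_-)$ of agents, each with the population law, such that with probability at least $1-\delta$, for every $r$, all observations in the cell of $a^r$ cover $a_-^r$.*

*Proof.* For item 1 we add the observations of $a$ one at a time. Suppose $y$ is added to an acyclic set containing its cover $y^+$, and creates a simple cycle containing $v\to y\to w$. It suffices to show that $v\to w$ or $v\to y^+\to w$. Either alternative gives a closed walk in the acyclic set, which is a contradiction.

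*Regime (R2).* Fix a small $\eta>0$. Say that $y^+=(\theta,z+\Delta z,x+\Delta x)$ covers $y=(\theta,z,x)$ if $|\Delta z|\le\sigma$ and

$$
\Delta z-\sigma s_\theta(z)\cdot\Delta x\le-\tfrac12\eta\sigma,\qquad \Delta z-\sigma s_{\theta'}(z)\cdot\Delta x\ge\tfrac12\eta\sigma\quad(\theta'\ne\theta). \tag{A.4}
$$

By (1) and the first inequality, $L(v,y^+)<L(v,y)$ for small $\sigma$. Hence $v\to y^+$.

Suppose $w$ has a type other than $\theta$. If $z_w<z-3\sigma$, then $y^+\to w$ by (1). Otherwise $|z_w-z|\le3\sigma$, and the second inequality gives $L(y^+,w)<L(y,w)$. Again $y^+\to w$.

Suppose instead that $w$ has type $\theta$. We treat the three alternatives in (R2) in turn.

- If $M=2$, the cycle can be chosen to have length two. Then $w$ cannot have type $\theta$.
- If types are Leontief, the bundles at $y$ and $w$ are proportional. Then $L(v,w)=L(v,y)+L(y,w)<0$.
- If $n\sigma^2\to0$, first note that $z_w<z-4\sigma$ implies $v\to w$ by (1). Otherwise (1) gives $L(v,w)=L(v,y)+L(y,w)+O(\sigma^2)$, so $v\to w$ unless $|L(y,w)|\le C\sigma^2$. By (2), the probability that some observation $y$ of $a$ has such a partner $w\neq y$, in the population or among her own observations, is $O(n\sigma^2)=o(1)$.

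For item 2, convex position and a partition of unity on $J$ give bounded Lipschitz functions $\xi_\theta$ with

$$
\xi_\theta(z)\cdot\big(s_{\theta'}(z)-s_\theta(z)\big)\ge2\qquad(\theta'\ne\theta).
$$

Apply to each budget of $a$ the map

$$
(z,x)\mapsto\Big(z+\eta\sigma\big[1+s_\theta(z)\cdot\xi_\theta(z)\big],\;x+\eta\,\xi_\theta(z)\Big).
$$

This is a small deformation as $\eta\to0$, uniformly in $\sigma\le1$. For small $\eta$, the image of $a$ can therefore be coupled to equal an agent $a_-$ with the population law, with probability at least $1-\delta$.

On that event, $y^+=a^r$ and $y=a_-^r$ satisfy (A.4) with $\eta\sigma-O(\sigma^2)$ in place of $\eta\sigma/2$. Define a cell by a type, a $z$-interval of length $\eta\sigma/8$, and a set of shocks of diameter at most $\eta/8$. Moving $y^+$ within its cell changes the left sides of (A.4) by at most $\eta\sigma/4$. For small $\eta$ it also keeps $|\Delta z|\le\sigma$. This proves item 2.

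*Regime (R3).* Say that $y^+$ covers $y$ if it has the same prices, a larger expenditure, and a bundle that is cheaper at each of the other price vectors. If $v$ has the same prices as $y$, its budget contains that of $y$, so $v\to w$. Otherwise $v\to y^+\to w$. This proves item 1.

For each shock value $x$, choose $\xi_x$ with coordinates summing to zero and $\xi_x\cdot(x'-x)\ge2$ for all other values $x'$. Describe an observation by $(x,z,s)$, where $s=s_\theta(z)$. The log cost of its bundle at shock $x'$ is $z+\sigma s\cdot(x'-x)+O(\sigma^2)$.

Shift each of $a$'s descriptions to $(x,z-\eta\sigma,s+\eta\xi_x)$. Given the shocks, this translates a vector that has a density. For small $\eta$, the shifted descriptions can thus be coupled to equal those of an agent $a_-$ with the population law, with probability at least $1-\delta$.

The shift lowers log expenditure by $\eta\sigma$ and raises every other log cost by at least $\eta\sigma-O(\sigma^2)$. Define a cell by a value of $x$, a $z$-interval of length $\eta\sigma/4$, and a set of shares of diameter at most $\eta/4$. Log costs vary by at most $3\eta\sigma/4+O(\sigma^2)$ within a cell, which proves item 2. ∎

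**Proposition A.1 (Early arrivals decide).** *For each $\delta>0$ there is $\Lambda$ such that, with $t=\lceil\Lambda/\sigma\rceil$ and $a$ independently sampled,*

$$
\limsup\Pr\big(b_t(a)\ne b_n(a)\big)\le\delta.
$$

*Proof.* Steps 1–3 show that $b_n(a)$ is tight, and Step 4 concludes.

Fix $\delta\in(0,1/4)$ and take $(a,a_-)$ from Lemma A.2, independent of the population. Let $Q_1,\dots,Q_N$ be the cells of $a$. Put

$$
C_0=1+4\kappa N^2,\qquad m_t=\frac{C_0t\sigma}{\delta},\qquad\gamma=\frac{\delta^2}{2C_0C_\delta}.
$$

Call an agent *sheltered at time $t$* if, after $t$ arrivals, some block numbered at most $m_t$ contains a cover of each of her observations. The probability $u_t$ that an independent agent is sheltered is nondecreasing in $t$. We claim that, if $t\sigma\ge1$ and $t\sigma$ is bounded,

$$
u_t\le1-4\delta\quad\Longrightarrow\quad u_{2t}\ge u_t+\delta\gamma^N-o(1). \tag{A.5}
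$$

The increment $\delta\gamma^N$ does not depend on the bound on $t\sigma$, which will allow us to iterate.

*Step 1: few arrivals are unexpected.* Let $Y(Q,k)$ indicate that block $k$ has an observation in cell $Q$ at time $2t$. Set $\psi_i(Q,k)=\mathbb E[Y(Q,k)\mid\mathcal F_i]$.

Say that $(Q,k)$ is *charged* at $i\in\{t,\dots,2t-1\}$ if $\psi_i(Q,k)<\gamma$ and $a_{i+1}$ enters block $k$ with an observation in $Q$. A pair is charged at most once, because $\psi=1$ afterwards. A charge also requires $Y(Q,k)=1$. By stopping the martingale when it first falls below $\gamma$, we see that a pair is charged with probability at most $\gamma$. The expected number of charges with $k\le m_{2t}$ is therefore at most $\gamma m_{2t}C_\delta/\sigma=\delta t$.

Let $\tau$ be independent and uniform on $\{t,\dots,2t-1\}$, and put $k^*=b_\tau(a)$. Let $\mathcal E$ be the event that all of the following hold:

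- the covering in item 2 of Lemma A.2 succeeds;
- $k^*\le m_{2t}$;
- $\psi_\tau(Q_r,k^*)\ge\gamma$ for every $r$;
- $a_-$ is not sheltered at time $t$.

The first condition fails with probability at most $\delta$. So does the second, by (A.2) and Markov's inequality. Given $\mathcal F_i$, the agents $a$ and $a_{i+1}$ have the same law. The count of charges thus shows that the second condition holds and the third fails with probability at most $\delta$. If $u_t\le1-4\delta$, it follows that $\Pr(\mathcal E)\ge\delta$.

*Step 2: the $N$ cells fill almost independently.* If $\mathcal E$ holds and $Y(Q_r,k^*)=1$ for all $r$, then $a_-$ is sheltered at time $2t$ but not at time $t$. So (A.5) follows once we show that

$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\prod_rY(Q_r,k^*)-\prod_r\psi_\tau(Q_r,k^*)\Big)\Big]\to0. \tag{A.6}
$$

Condition on $\tau=i$ and fix $k\le m_{2t}$. For a tuple of cells $(P_1,\dots,P_N)$, let

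$$
W(P_1,\dots,P_N)=\Pr\big(\mathcal E,\;k^*=k,\;Q_r=P_r\text{ for all }r\;\big|\;\mathcal F_i,\tau=i\big).
$$

The $N$ expenditures of $a$ are independent, so $W\le(\kappa\sigma)^N$. The event involved depends only on $\mathcal F_i$ and $(a,a_-)$. The contribution of $k$ to (A.6) is therefore

$$
\mathbb E\sum_{P_1,\dots,P_N}W(P_1,\dots,P_N)\Big(\prod_rY(P_r,k)-\prod_r\psi_i(P_r,k)\Big).
$$

Telescope the difference of products into $N$ terms, and in the $r$th term fix all cells except $P_r$. What remains is a factor in $[0,1]$ multiplied by

$$
V=\sum_{P_r}W(P_1,\dots,P_N)\big(Y(P_r,k)-\psi_i(P_r,k)\big).
$$

Given $\mathcal F_i$, the weights $W$ are fixed and $V$ has mean zero. Resampling an agent $m\in(i,2t]$ changes at most $2N(|R_m|+|R'_m|)$ of the indicators $Y(\cdot,k)$, where the sets are computed among the first $2t$ agents. Conditional Efron–Stein and Lemma A.1 give $\mathbb EV^2\le C\sigma^{2N}t$.

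Summing over $k$, $r$ and the fixed cells bounds the absolute value of (A.6) by

$$
m_{2t}\,N\,(C_\delta/\sigma)^{N-1}\,C\sigma^N\sqrt t=O(\sqrt\sigma).
$$

This proves (A.5).

*Step 3: tightness.* Start at $\lceil1/\sigma\rceil$ and double $\lceil2/(\delta\gamma^N)\rceil+1$ times. Since $u\le1$, (A.5) shows that the final time $t$ has $u_t>1-4\delta$ for small $\sigma$. At that time $t\sigma$ and $m_t$ are bounded in terms of $\delta$, and $t\le n$ eventually. A regular agent who is sheltered at time $t$ has $b_n(a)\le m_t$. As $\delta$ was arbitrary, $b_n(a)$ is tight.

*Step 4: block numbers stop changing.* Choose $m$ with $\limsup\Pr(b_n(a)>m)\le\delta$. Apply Lemma A.2 afresh with $\delta'=\delta/m$. Take $\Lambda=mC_{\delta'}/\delta'$, let $t=\lceil\Lambda/\sigma\rceil$, and let $\tau$ be independent and uniform on $\{0,\dots,t-1\}$.

At most $mC_{\delta'}/\sigma\le\delta't$ agents can be the first to bring a given cell into a given block numbered at most $m$. So, outside an event of probability $\delta'$, if $b_\tau(a)\le m$ then that block already has an observation in every cell of $a$. If in addition the covering succeeds and $a_-$ is regular, then $b_n(a_-)\le b_\tau(a)\le b_t(a)$.

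The agents $a_-$ and $a$ have the same law. Hence, for every $j\le m$,

$$
\Pr\big(b_n(a)\le j\big)\ge\Pr\big(b_t(a)\le j\big)-2\delta'-o(1).
$$

Since $b_t\le b_n$, this says that $\Pr(b_t(a)\le j<b_n(a))\le2\delta'+o(1)$. Summing over $j\le m$ and adding $\Pr(b_n(a)>m)$ gives $\limsup\Pr(b_t(a)\ne b_n(a))\le3\delta$. Replace $\delta$ by $\delta/3$. ∎

**Proof of Theorems 1 and 2 under (R2) and (R3).** Subsequences on which $n\sigma$ is bounded fall under (R1), so assume $n\sigma\to\infty$. Tightness follows from Step 3, because each agent's block number is stochastically at most $b_n(a)$.

Fix $\delta\in(0,1)$, take $t$ from Proposition A.1, and put $n'=\lceil t/\delta\rceil$. For $t<i\le n$, monotonicity gives

$$
\Pr\big(b_{i-1}(a_i)\ne b_t(a_i)\big)\le\Pr\big(b_n(a)\ne b_t(a)\big)\le\delta+o(1).
$$

Given $\mathcal F_t$, the variables $g(\theta_i)\mathbf 1\{b_t(a_i)=k\}$ with $i>t$ are i.i.d. Call their conditional mean $\zeta$. Let $Z_k^\nu(g)$ be the composition statistic of the first $\nu$ agents. For $\nu\in\{n',n\}$,

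$$
\mathbb E|Z_k^\nu(g)-\zeta|\le2t/\nu+\nu^{-1/2}+\delta+o(1)\le3\delta+o(1).
$$

Hence $\mathbb E|Z_k^n(g)-Z_k^{n'}(g)|\le6\delta+o(1)$, uniformly in $g$ and $k$.

The population of size $n'$ is in regime (R1). Since $\delta$ is arbitrary, concentration passes from $n'$ to $n$ for each $k$. Tightness allows us to sum over $k$, which proves item 2 of Theorem 1 and hence item 3.

For Theorem 2, take $\Lambda$ large enough for both economies. The same comparison gives $\sup_g|\mathbb EZ_k(g)-\mathbb E\tilde Z_k(g)|\to0$ for each $k$. By (A.1), this supremum equals $\int|\phi_k-\tilde\phi_k|\,d\mu$. Tightness again allows summation over $k$. ∎

### A.4 Proof of Theorem 3

*Step 1: a consistent set divides the budgets among types.* Fix $\eta>0$. Partition the budgets $(z,x)$ into at most $C_\eta/\sigma$ cells, each the product of an interval of length at most $\eta\sigma$ and a set of diameter at most $\eta$. For a consistent set $B$, let $U_\theta$ be the union of the cells containing a budget of a type-$\theta$ member. Let $t_\theta$ be the probability of $U_\theta$ under the budget law.

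Fix $\theta\ne\theta'$ and put $\bar s=(s_\theta+s_{\theta'})/2$. Reparametrise budgets by $(r,x)$, where $z=r+\sigma\bar s(r)\cdot x$. For small $\sigma$ and fixed $x$, this is a bi-Lipschitz change of variable with derivative at most two.

Suppose that $(r,x)$ and $(r,x')$ both lie in $U_\theta\cap U_{\theta'}$. Choose in $B$ an observation $y$ of type $\theta$ from the first cell, and $y'$ of type $\theta'$ from the second. For $\sigma\le\eta$, (1) shows that $L(y,y')$ and $L(y',y)$ both equal

$$
-\tfrac\sigma2\big(s_\theta(r)-s_{\theta'}(r)\big)\cdot(x-x')+O(\eta\sigma).
$$

They cannot both be negative. Exchanging $x$ and $x'$, we obtain $|(s_\theta(r)-s_{\theta'}(r))\cdot(x-x')|\le C\eta$.

The two share vectors are uniformly apart. For each $r$, the shocks in $U_\theta\cap U_{\theta'}$ therefore lie in a slab of width $O(\eta)$. Since $x$ is bounded and has a density, the probability of such a slab tends to zero with $\eta$, uniformly over slabs. Integrating over $r$ gives $\sum_\theta t_\theta\le1+\omega(\eta)$, where $\omega(\eta)\to0$ and $\omega$ does not depend on $B$.

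*Step 2: counting agents.* There are at most $2^{C_\eta/\sigma}$ unions $U$ of cells. By Hoeffding's inequality and a union bound, outside an event of probability

$$
|\Theta|\,2^{C_\eta/\sigma}e^{-2n\eta^2}\to0,
$$

at most $n(\mu_\theta\Pr(U)^N+\eta)$ agents have type $\theta$ and all their budgets in $U$, for every $\theta$ and $U$. Letting $\eta\to0$ slowly proves item 1.

*Step 3: the largest block is pure.* Let $N\ge2$. Work on the event in item 1, and assume also that $|I_\theta|=n(\mu_\theta+o(1))$ for all $\theta$, which holds with probability tending to one.

Suppose the blocks removed so far agree with some of the sets $I_\theta$ up to $o(n)$ agents. Let $\Theta'$ be the set of the other types, and let $\bar\mu$ be their largest weight. A single type is consistent, so the next block $B$ has at least $n(\bar\mu-o(1))$ members. By item 1,

$$
\frac{|B|}{n}\le\bar\mu\sum_{\theta\in\Theta'}t_\theta^N+o(1)\le\bar\mu\max_{\theta\in\Theta'}t_\theta+o(1).
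$$

Thus $t_\theta=1-o(1)$ for one $\theta\in\Theta'$, and all the other $t$'s are $o(1)$. All but $o(n)$ members of $B$ therefore lie in $I_\theta$. Since $|I_\theta|\le n(\bar\mu+o(1))$, the sets $B$ and $I_\theta$ differ by $o(n)$ agents. Induction over the $|\Theta|$ steps proves item 2, after enlarging $\varepsilon$. ∎
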